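\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[skip=8pt]{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Composite and Constrained Sampling in Nearly Linear Time\\ via Multiple Epigraph Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

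\begin{document}
\maketitle

\begin{abstract}
We consider densities on $\R^d$ proportional to $\exp(-\sum_{i=1}^n f_i(A_ix))$, where each $f_i$ is convex and $A_i$ has rank $k_i$. Neither smoothness nor strong convexity is assumed. From a warm start, and with the mean approximately known, we sample such a density with $\tO(\sqrt\kappa\,k_i)$ calls to the first-order oracle of each $f_i$, where $\kappa$ is the condition number of the covariance matrix. The dimension, the number of terms, their Lipschitz constants and the accuracy enter this bound only through logarithms. For bounded ranks the running time is $\tO(\sqrt\kappa)$ times the size of the input. The same holds with convex constraints. In particular, sampling a nearly isotropic polytope from a warm start costs, up to logarithms, as much as checking that one point is feasible.

The algorithm gives each term its own epigraph variable and moves a particle through the lifted set under constant gravity. Two covariance inequalities, obtained by the moment-measure method behind the logarithmic Brunn--Minkowski inequality, show that the lifted distribution is well conditioned on average once every term is sheared by its subgradient at a random point. Each term is then consulted on its own schedule, which collisions with the other terms do not disturb.

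{\bf Key words.} Log-concave sampling, epigraph lifting, finite sums, bouncy particle sampler, varentropy, moment measures.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the cost of log-concave sampling when the potential is a long sum of nonsmooth convex terms.

\textbf{Problem formulation.} Let $A_1,\dots,A_n$ be matrices with $d$ columns and ranks $k_1,\dots,k_n\ge1$, and let $f_1,\dots,f_n$ be finite convex functions. The target is
\begin{equation}\label{def:nu}
\nu(x)\propto\exp\Big(-\sum_{i=1}^nF_i(x)\Big),\qquad F_i(x)=f_i(A_ix).
\end{equation}
Terms of rank one describe Bayesian regression and classification with convex losses, $\ell_1$ and total variation priors, and convex gradient interactions on graphs. Higher ranks cover group penalties, and steep penalties cover constraints. An oracle call returns the value and a subgradient of one $f_i$. A \emph{pass} consists of one call to each term.

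Dang and Liang \cite{DL} sample a sum of two Lipschitz convex functions by introducing two epigraph variables. Keeping the terms apart lets them use a different oracle for each, but every query to their lifted set involves both. In optimization, separate epigraphs also reduce the cost: if $F_i$ depends on $k_i$ coordinates, the sum can be minimized to high accuracy with $\tO(\sum_ik_i)$ calls \cite{DJLPY}. We show that warm-start sampling of a rounded target is just as cheap.

\textbf{Multiple lifting.} Fix a point $y$, called the \emph{anchor}, and scales $a_i>0$. For $w=(x,z)\in\R^{d+n}$, put
\begin{equation}\label{def:slack}
D_i(x,y)=F_i(x)-F_i(y)-\ip{\nabla F_i(y)}{x-y},\qquad s_i(w)=a_iz_i-D_i(x,y).
\end{equation}
The set $\{s_i\ge0\}$ is a sheared epigraph of $F_i$. We replace its indicator by a steep convex wall $U_i$ and define
\begin{equation}\label{def:pi}
\pi_y(w)\propto\exp\Big(-\ip\theta w-\sum_{i=1}^nU_i(w)\Big),\quad U_i=e^{-ns_i},\quad
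\theta=\Big(\sum_{i}\nabla F_i(y),\,a_1,\dots,a_n\Big).
\end{equation}
Up to a constant, $\ip\theta w=\sum_iF_i(x)+\sum_is_i$. Hence, under $\pi_y$, the point $x$ has law exactly $\nu$, and the slacks $s_i$ are i.i.d.\ and independent of $x$.

Three difficulties stand between \eqref{def:pi} and a fast algorithm. First, the $n$ new coordinates might be strongly correlated. Second, the shear matters. Adding cancelling linear functions to the $F_i$ leaves $\nu$ unchanged but makes an unsheared lifting arbitrarily ill conditioned, and the right shear consists of $n$ unknown regression vectors. Third, a trajectory of unit duration typically has at least order $n$ collisions, so we cannot afford a pass after each one.

\textbf{Contributions.} Let $\Sigma=\Cov(\nu)$, and suppose that $I\preceq\Sigma\preceq\kappa I$ and that the mean of $\nu$ is close to the origin. We obtain the following results.

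\emph{Covariance of the lifting.} Theorem~\ref{theo:cov} shows that, after removing its linear regression on $X$, the random vector $(F_1(X),\dots,F_n(X))$ has covariance at most $\diag(k_1,\dots,k_n)$. It also shows that the subgradients at a single random anchor approximate all the regression vectors, in the sense of a matrix second moment. A bound in expectation is enough because we draw a new anchor at each iteration.

\emph{Composite sampling.} Given polylogarithmically many draws from an $\cO(1)$-warm distribution, Theorems~\ref{theo:outer} and~\ref{theo:impl} produce a sample within total variation $\varepsilon$ of $\nu$ using, in expectation,
\begin{equation}\label{eq:main}
\tO\big(\sqrt\kappa\,k_i\big)\ \text{ calls to each } f_i
\qquad\text{and}\qquad
\tO\Big(\sqrt\kappa\sum_{i=1}^nk_i\nnz(A_i)\Big)\ \text{ other operations}.
\end{equation}
For bounded ranks this is $\tO(\sqrt\kappa)$ passes, which is optimal up to logarithms when $\kappa=\cO(1)$. If all ranks equal one, a single warm point suffices.

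\emph{Constrained sampling.} Theorem~\ref{theo:constr} extends \eqref{eq:main} to constraints given by projection oracles. For the uniform distribution on $\{x:Bx\le b\}$, the running time is $\tO(\sqrt\kappa\nnz(B))$.

\textbf{Comparison to existing works.} For two terms with Lipschitz constants $L_f$ and $L_h$, the sampler of \cite{DL} makes $\tO(d(1+L_f^2+L_h^2)\kappa+d^2)$ calls. In that case \eqref{eq:main} is at most $\tO(d\sqrt\kappa)$.

\underline{General log-concave targets:} a single epigraph lifting gives $\tO(d^2\kappa)$ passes from a warm start \cite{KV}. Reflected kinetic dynamics improve this to $\tO(d^2\sqrt\kappa)$ passes \cite{LPST}, which is the closest earlier result. These methods need only function values and make no use of the sum. Far fewer passes are known to suffice under two-sided Hessian bounds \cite{ALZ,OAIsample}, or when the potential is a smooth function plus a term with a restricted Gaussian oracle \cite{LC}. We have neither assumption, and our $\kappa$ refers only to the covariance.

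\underline{Polytopes:} Mangoubi and Vishnoi \cite{MV} check each linear constraint at a frequency set by its slack. With current mixing bounds for the ball walk, this gives $\tO(nd^2)$ operations for an isotropic polytope with $n$ constraints, whereas our bound is at most $\tO(nd)$. Our schedule adapts their idea to epigraphs. Barrier methods such as \cite{GSTY} use a position-dependent metric and solve linear systems, so their costs are not directly comparable.

\underline{Dynamics:} one auxiliary variable per factor is a classical device \cite{DWW}. Our process combines parabolic flight, as in exact Hamiltonian Monte Carlo with reflections \cite{PP}, with the factorwise bounces of \cite{PW,BVD}. Gradients at a reference point serve as control variates in \cite{BFR}. The general convergence rate for the bouncy particle sampler loses a power of the dimension \cite{LW}, and the steep walls in \eqref{def:pi} are what avoid that loss. The test function in our mixing proof is standard in hypocoercivity \cite{DMS,CLW,EL}.

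\underline{Covariance inequalities:} for $n=1$, Theorem~\ref{theo:cov}(a) follows from the varentropy bound \cite{FMW} used in \cite{DL}. For general $n$ we rely on the tensor estimate in OpenAI's proof of the logarithmic Brunn--Minkowski inequality \cite{OAI}, a method carried to the centered setting in \cite{LSX}. That estimate is not ours. Appendix~\ref{app:moment} proves the version we need.

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cov} proves the covariance inequalities. Sections~\ref{sec:comp} and~\ref{sec:constr} treat composite and constrained targets. Section~\ref{sec:concl} lists what remains open. Appendices~\ref{app:moment} and~\ref{app:dyn} contain the supporting proofs.

\section{Notation and Definitions}\label{sec:prelim}

The letters $c,C$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, $\mathrm B(w,r)$ for a closed ball, and $\nnz(A)$ for the number of nonzero entries of $A$. The matrices $A_i$ have no zero rows, and $\Pi_i$ is the orthogonal projection onto the row space of $A_i$. Throughout, $X\sim\nu$, $\bar x=\E X$ and $\Sigma=\Cov(X)$.

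\textbf{Subgradients.} For a convex function $F$, the symbol $\nabla F$ denotes a Borel selection of subgradients. Along an absolutely continuous curve, $\frac{\D}{\D t}F(w_t)=\ip{\nabla F(w_t)}{\dot w_t}$ for almost every $t$, whatever the selection.

\textbf{Warmness.} A distribution $\nu_0$ is $M$-warm for $\nu$ if $\nu_0\le M\nu$.

\textbf{Cost model.} Real arithmetic, elementary functions, and draws of uniform, Gaussian or gamma variables have unit cost.

\textbf{Log-concave distributions.} We use the following known facts.
\begin{itemize}
\item[(F1)] A real log-concave variable of variance at least one has density at most one, and exceeds its mean with probability at least $1/e$. Moments of any fixed order of a log-concave vector are comparable to its second moment \cite{LV}.
\item[(F2)] A log-concave density $\rho$ on $\R^k$ satisfies $\int\rho\log(\sup\rho/\rho)\le k$; see \cite{FMW}.
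\item[(F3)] A log-concave distribution on $\R^N$ with covariance at most $I$ satisfies $\Var(g)\le C\log(N+1)\,\E\|\nabla g\|^2$ for smooth $g$ \cite{K23}.
\end{itemize}

\section{Covariance of the Multiple Lifting}\label{sec:cov}

In this section the subgradients of the $F_i$ grow at most linearly, so that all expectations below are finite. Define
\[
b_i=\Sigma^{-1}\Cov(X,F_i(X)),\qquad \bar F_i(x)=F_i(x)-\ip{b_i}x,\qquad h_i(y)=1+\E D_i(X,y),
\]
and let $d_i=\E h_i(X)-1=\E\ip{\nabla F_i(X)}{X-\bar x}$. Note that $h_i\ge1$, and that $\bar F=(\bar F_1,\dots,\bar F_n)$ is uncorrelated with $X$. The main result of the section is the following.

\begin{theorem}\label{theo:cov}
For the distribution \eqref{def:nu}:
\begin{itemize}
\item[(a)] $\Cov(\bar F(X))\preceq\diag(d_1,\dots,d_n)$;
\item[(b)] $\displaystyle\sum_{i=1}^n\E\,\frac{(\nabla F_i(X)-b_i)(\nabla F_i(X)-b_i)^\top}{h_i(X)}\preceq\Sigma^{-1}$;
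\item[(c)] $d_i\le k_i$ for every $i$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are two blocks of one matrix inequality in the lifted space. It comes from the next lemma, whose proof is in Appendix~\ref{app:moment}.

\begin{lemma}\label{lem:exp}
Let $W$ have density proportional to $\exp(-\ip\vartheta w-\sum_j\rho_j(w))$ on $\R^N$, where the sum is finite and $\rho_j(w)=e^{\ip{\gamma_j}w+\beta_j}$ with $\gamma_j\ne0$. Put $p_j=\E\rho_j(W)$ and $q_j=\Cov(\rho_j(W),\log\rho_j(W))>0$. Then
\[
\sum_j\frac{p_j^2}{p_j+q_j}\,\gamma_j\gamma_j^\top\preceq\Cov(W)^{-1}.
\]
\end{lemma}

\textbf{Proof of Theorem~\ref{theo:cov}:}

\underline{Step 1:} We approximate the exact epigraph lifting by densities of the form in Lemma~\ref{lem:exp}. Write $F_i=\sup_{j\ge1}\alpha_{ij}$ with $\alpha_{ij}$ affine. For an integer $r\ge1$, let
\[
F_i^r=\frac1r\log\sum_{j\le r}e^{r\alpha_{ij}},\qquad \omega_{ij}=e^{r(\alpha_{ij}-F_i^r)}.
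\]
Then $\sum_j\omega_{ij}=1$, $\nabla F_i^r=\sum_j\omega_{ij}\nabla\alpha_{ij}$, and $0\le F_i^r-\sum_j\omega_{ij}\alpha_{ij}\le(\log r)/r$. As $r\to\infty$, we have $F_i^r\to F_i$ locally uniformly and $\nabla F_i^r\to\nabla F_i$ almost everywhere. For some $r_0$ the convex function $\sum_i\max_{j\le r_0}\alpha_{ij}$ is coercive, and it lies below $\sum_iF_i^r$ for all $r\ge r_0$.

For such $r$, let $W^r=(X^r,Z^r)$ have density proportional to
\[
\exp\Big(-\sum_iz_i-\sum_i\sum_{j\le r}\rho_{ij}\Big),\qquad\rho_{ij}=e^{r(\alpha_{ij}(x)-z_i)}.
\]
Then $X^r$ has density proportional to $\exp(-\sum_iF_i^r)$. The variables $\Xi_i=e^{r(F_i^r(X^r)-Z_i^r)}$ are i.i.d.\ $\mathrm{Gamma}(1/r)$ and independent of $X^r$. By dominated convergence, the first two moments of $W^r$ converge to those of $W=(X,F(X)+E)$, where $E$ has independent $\mathrm{Exp}(1)$ coordinates and is independent of $X$.

\underline{Step 2:} We have $\rho_{ij}=\omega_{ij}(X^r)\Xi_i$, so $p_{ij}=\E\omega_{ij}/r$. Since $\rho_{ij}\le\Xi_i$ and $\E\Xi_i\log\Xi_i\le\E\Xi_i(\Xi_i-1)=r^{-2}$, we get $\E\rho_{ij}\log\rho_{ij}\le p_{ij}$. Therefore
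\[
0<p_{ij}+q_{ij}\le r\,p_{ij}\eta_{ij},\qquad\eta_{ij}:=\E Z_i^r-\alpha_{ij}(\E X^r)+2/r.
\]
Fix $(u,u')\in\R^d\times\R^n$. Lemma~\ref{lem:exp} and the Cauchy--Schwarz inequality give
\[
(u,u')^\top\Cov(W^r)^{-1}(u,u')
\ge\sum_{i,j}\E\omega_{ij}\,\frac{(\ip{\nabla\alpha_{ij}}u-u_i')^2}{\eta_{ij}}
\ge\sum_i\E\,\frac{(\ip{\nabla F_i^r(X^r)}u-u_i')^2}{\sum_j\omega_{ij}(X^r)\eta_{ij}}.
\]
At a point $x$, the last denominator equals
\[
\E Z_i^r-\sum_j\omega_{ij}(x)\alpha_{ij}(x)+\ip{\nabla F_i^r(x)}{x-\E X^r}+2/r,
\]
which tends to $h_i(x)$ almost everywhere. Now write $u_i'=\ip{b_i}u+v_i$. Fatou's lemma and block inversion of $\Cov(W)$ yield
\begin{equation}\label{eq:block}
\sum_i\E\,\frac{(\ip{\nabla F_i(X)-b_i}u-v_i)^2}{h_i(X)}\le u^\top\Sigma^{-1}u+v^\top\big(I+\Cov(\bar F(X))\big)^{-1}v .
\end{equation}
Taking $v=0$ proves (b). Taking $u=0$, using $\E[1/h_i]\ge1/(1+d_i)$, and inverting both sides proves (a).

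\underline{Step 3:} By Pr\'ekopa's theorem, $Z=\Pi_iX$ has a density $e^{-F_i-\Psi}$ on the row space of $A_i$, with $\Psi$ finite and convex. Integration by parts gives $d_i+\E\ip{\nabla\Psi(Z)}{Z-\E Z}=k_i$. The second term is at least $\E\Psi(Z)-\Psi(\E Z)\ge0$. This proves (c). \hfill$\square$

\section{Composite Sampling}\label{sec:comp}

We work under the following conditions, in which $L,\kappa,M\ge1$ are known.
\begin{itemize}
\item[(A1)] Each $F_i$ is convex, and its subgradients at $x$ have norm at most $L(1+\|x\|)$.
\item[(A2)] $\|\bar x\|\le1/100$, $\Sigma\preceq\kappa I$, and $\Pi_i\Sigma\Pi_i\succeq\Pi_i$ for every $i$.
\item[(A3)] We can draw independent points from a distribution $\nu_0$ that is $M$-warm for $\nu$.
\item[(A4)] Each $f_i$ has an oracle returning its value and a subgradient.
\end{itemize}
The last part of (A2) is weaker than $\Sigma\succeq I$. Given $\varepsilon\in(0,1)$ and a sufficiently large universal constant $C_0$, set
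\begin{equation}\label{def:par}
\Lambda=\frac{2nd\kappa LM}{\varepsilon},\qquad\ell=C_0\log\Lambda,\qquad T=\sqrt{\kappa+M},\qquad J=\lceil C_0\ell^2\rceil .
\end{equation}
For an anchor $y$, the scales in \eqref{def:slack} are
\begin{equation}\label{def:a}
a_i=12k_i+D_i(0,y)+\|\nabla F_i(y)-\nabla F_i(0)\|.
\end{equation}
Under $\pi_y$, each slack has density proportional to $\exp(-s-e^{-ns})$, and its variance is at most $2$. Equivalently, the $U_i$ are i.i.d.\ $\mathrm{Gamma}(1/n)$. In particular,
\begin{equation}\label{eq:Uexp}
U:=\sum_iU_i\sim\mathrm{Exp}(1).
\end{equation}

\subsection{Bouncy sampler for the lifted distribution $\pi_y$}

Let $\mathsf n_i=\nabla U_i/\|\nabla U_i\|$, which is well defined because $\partial U_i/\partial z_i\ne0$. The \emph{lifted dynamics} is the following process $(w_t,v_t)$. Between bounces, $\dot w=v$ and $\dot v=-\theta$. A bounce on term $i$ occurs at rate
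\begin{equation}\label{def:rate}
\lambda_i(w,v)=\ip v{\nabla U_i(w)}_+,\qquad\text{and replaces $v$ by }\ v-2\ip v{\mathsf n_i(w)}\mathsf n_i(w).
\end{equation}
By Lemma~\ref{lem:stat}, this process does not explode and preserves $\pi_y\otimes\mathcal N(0,I_{d+n})$.

\begin{algorithm}[H]
\caption{Iteration $j$ of the lifted bouncy sampler}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Anchor}: draw $y=y_j\sim\nu_0$, and compute the $a_i$ and $\theta$.
\State \textbf{Lift}: put $x=x^{j-1}$, draw i.i.d.\ $\Xi_i\sim\mathrm{Gamma}(1/n)$, and set $z_i=(D_i(x,y)-n^{-1}\log\Xi_i)/a_i$.
\State \textbf{Flight}: draw $v\sim\mathcal N(0,I_{d+n})$ and an exponential time $\tau$ of mean $T$. Run the lifted dynamics from $((x,z),v)$ for time $\tau$.
\State With probability $1/2$ set $x^j=x_\tau$, and otherwise set $x^j=x^{j-1}$.
\end{algorithmic}
\end{algorithm}

We start from $x^0\sim\nu_0$. Let $P_y$ be the kernel of one iteration with anchor $y$. It is reversible for $\nu$ by Lemma~\ref{lem:stat}, so every iterate is $M$-warm. The next theorem treats Step~3 as exact.

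\begin{theorem}\label{theo:outer}
Assume (A1)--(A3). Every bounded $\varphi$ with $\E_\nu\varphi=0$ satisfies
\begin{equation}\label{eq:decay}
\E_{y_1,\dots,y_J}\|P_{y_1}\cdots P_{y_J}\varphi\|_2^2\le e^{-\ell/2}\|\varphi\|_\infty^2 .
\end{equation}
The law of $x^J$ is within $\chi^2$ divergence $\varepsilon^2$, and total variation $\varepsilon/2$, of $\nu$.
\end{theorem}

\begin{remark}
The expectation in \eqref{eq:decay} is outside the norm, so the same $J$ anchors can be reused. Repeating the $J$ iterations at stationarity gives outputs whose pairwise covariances, for any fixed centered observable $\varphi$, are at most $e^{-\ell/4}\|\varphi\|_\infty^2$. For a target in arbitrary position, rounding and the anchors are therefore a one-time cost, which general methods \cite{KV,LPST} can supply. Rounding may make the $A_i$ dense.
\end{remark}

\subsection{Implementation of the flight}

We simulate \eqref{def:rate} by thinning. This requires an upper bound on $\lambda_i$ that stays valid while other terms change the velocity.

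Let $w^\circ=(0,3\cdot\mathbf 1)$ and $Q_i=\{w:U_i(w)\le\ell\}$. Lemma~\ref{lem:scale} shows that the convex set $Q_i$ contains $\mathrm B(w^\circ,1/6)$. Define the \emph{depth}
\[
\sigma_i(w)=1-\inf\{r>0:\ w-w^\circ\in r(Q_i-w^\circ)\}.
\]
This function is concave, $6$-Lipschitz and at most one. For $\delta\in(0,1)$, we have $\sigma_i(w)\ge\delta$ exactly when $w^\circ+(w-w^\circ)/(1-\delta)\in Q_i$, which one oracle call decides. If $\sigma_i(w)>0$, then $0\le U_i\le\ell$ on $\mathrm B(w,\sigma_i(w)/6)$, so convexity gives
\begin{equation}\label{eq:grad}
\|\nabla U_i(w)\|\le6\ell/\sigma_i(w).
\end{equation}
Let $\delta_0$ be a power of two in $[e^{-\ell/10},2e^{-\ell/10}]$. All terms run the following routine concurrently on the time interval $[0,\tau]$.

\begin{algorithm}[H]
\caption{Schedule of term $i$ in Step 3 of Algorithm~\ref{alg:outer}}\label{alg:inner}
\begin{algorithmic}[1]
\State Find the largest $\delta\in\{1/2,1/4,\dots,\delta_0\}$ with $\sigma_i(w)\ge\delta$. If there is none, abort the sampler and output $0$.
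\State During the next $\delta/(24\ell)$ units of time, called a \emph{window}, make proposals at Poisson rate $\bar\lambda_i=12\ell^2/\delta$. At each proposal, call the oracle of $f_i$ and bounce on term $i$ with probability $\min\{1,\lambda_i/\bar\lambda_i\}$.
\State At the end of the window, return to Step 1.
\end{algorithmic}
\end{algorithm}

The following is the main complexity result.

\begin{theorem}\label{theo:impl}
Assume (A1)--(A4), and run $J$ iterations of Algorithm~\ref{alg:outer} with Step~3 implemented by Algorithm~\ref{alg:inner}.
\begin{itemize}
\item[(a)] \textbf{(accuracy)} The output is within total variation $\varepsilon$ of $\nu$.
\item[(b)] \textbf{(oracle complexity)} For each $i$, the expected number of calls to the oracle of $f_i$ is $\cO(M^2\sqrt{\kappa+M}\,\ell^5k_i)$.
\item[(c)] \textbf{(arithmetic complexity)} The expected number of other operations is
\[
\cO\Big(M^2\sqrt{\kappa+M}\,\ell^6\sum_ik_i\nnz(A_i)\Big).
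\]
\end{itemize}
\end{theorem}

\begin{remark}
For small constant $\varepsilon$, every algorithm needs $\Omega(n)$ calls, even with $d=1$ and constant $\kappa,L,M$. Take $F_1=x^2/20$, and let the other terms all vanish, except possibly one of unknown index that equals $x^2/20$. The distribution $\mathcal N(0,5)$ is $\sqrt2$-warm in both cases, and telling the cases apart requires finding that index.
\end{remark}

\subsection{Proof of Theorem~\ref{theo:outer}}

We begin with the properties of the scales \eqref{def:a}.

\begin{lemma}\label{lem:scale}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $g\ge0$ is a finite convex function of $\Pi_ix$ and $\|x-\bar x\|\le1/5$, then $g(x)\le6\,\E g(X)$.
\item[(b)] For every anchor $y$, we have $h_i(y)\le a_i\le12k_i+36h_i(y)$. Hence $\E_{y\sim\nu}a_i\le84k_i$.
\item[(c)] We have $D_i(\cdot,y)\le a_i$ on $\mathrm B(0,1/6)$. Hence $U_i\le1$ on $\mathrm B(w^\circ,1/6)$.
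\end{itemize}
\end{lemma}

\begin{proof}
For (a), note that $g\ge g(x)$ on a halfspace through $x$ whose normal lies in the row space of $A_i$. By (A2) and (F1), this halfspace has measure at least $1/e-1/5>1/6$.

Let $g_0=D_i(\cdot,0)$. Convexity and Theorem~\ref{theo:cov}(c) give $\E g_0(X)-g_0(\bar x)\le d_i\le k_i$. By (a), $g_0(\bar x)\le g_0(12\bar x)/12\le\E g_0(X)/2$. Thus $\E g_0(X)\le2k_i$, and $g_0\le12k_i$ on $\mathrm B(0,1/6)$. With $u=\nabla F_i(0)-\nabla F_i(y)$, we have the identity
\[
D_i(x,y)=g_0(x)+D_i(0,y)+\ip ux .
\]
This proves (c), and taking expectations gives $h_i(y)\le a_i$. Maximizing $\ip ux$ over $\mathrm B(0,1/6)$ and applying (a) to $D_i(\cdot,y)$ gives $D_i(0,y)+\|u\|/6\le6h_i(y)$, which is the upper bound on $a_i$. Finally, $\E h_i(X)\le1+k_i$.
\end{proof}

For a function $\varphi$ with mean zero under $\pi_y$, define
\[
\|\varphi\|_{-1,y}=\sup\big\{\E_{\pi_y}[\varphi\chi]:\ \chi\in C_c^\infty,\ \E_{\pi_y}\|\nabla\chi\|^2\le1\big\}.
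\]
We do not bound the Poincar\'e constant of any one $\pi_y$. The next lemma bounds this dual norm on average over the anchor, for a fixed function.

\begin{lemma}\label{lem:flux}
Let $\varphi=\varphi(x)$ be bounded with $\E_\nu\varphi=0$. Then $\E_{y\sim\nu_0}\|\varphi\|_{-1,y}^2\le C\ell T^2\|\varphi\|_2^2$.
\end{lemma}

\begin{proof}
Put $r_i=\bar F_i(x)+s_i$. By \eqref{def:slack},
\begin{equation}\label{eq:shear}
a_iz_i=r_i+\ip{b_i-\nabla F_i(y)}x+\text{const}.
\end{equation}
So the law of $(x,r)$ is an affine image of $\pi_y$, and is log-concave. It does not depend on $y$. By Theorem~\ref{theo:cov}(a) and (c), its covariance is at most $\diag(\Sigma,3k_1,\dots,3k_n)$. After rescaling, (F3) and the Riesz representation theorem give a vector field $(\xi,\eta)$ on $\R^{d+n}$, also independent of $y$, such that
\[
\E[\varphi\chi]=\E\big[\ip\xi{\nabla_x\chi}+\ip\eta{\nabla_r\chi}\big]\quad(\chi\in C_c^\infty),\qquad
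\E\Big[\xi^\top\Sigma^{-1}\xi+\sum_i\frac{\eta_i^2}{k_i}\Big]\le C\ell\|\varphi\|_2^2 .
\]
Express this field in the coordinates $(x,z)$ using \eqref{eq:shear}. Since $a_i^2\ge\max\{k_i,h_i(y)\}$, we obtain
\begin{align*}
\|\varphi\|_{-1,y}^2&\le\E\Big[\|\xi\|^2+\sum_i\frac{(\eta_i+\ip{b_i-\nabla F_i(y)}\xi)^2}{a_i^2}\Big]\\
&\le\E\Big[\kappa\,\xi^\top\Sigma^{-1}\xi+2\sum_i\frac{\eta_i^2}{k_i}+2\sum_i\frac{\ip{\nabla F_i(y)-b_i}\xi^2}{h_i(y)}\Big].
\end{align*}
By Theorem~\ref{theo:cov}(b), the average of the last sum over $y\sim\nu_0$ is at most $M\xi^\top\Sigma^{-1}\xi$.
\end{proof}

We next show that one flight changes every bounded function substantially.

\begin{lemma}\label{lem:step}
Let $\varphi$ be as in Lemma~\ref{lem:flux}. Draw $y\sim\nu_0$, start the lifted dynamics at stationarity, and put $Y=\varphi(x_0)-\varphi(x_\tau)$. Then
\[
\|\varphi\|_2^2\le C\ell\,\E Y^2+Ce^{-\ell}\|\varphi\|_\infty^2 .
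\]
\end{lemma}

\begin{proof}
\underline{Step 1:} Condition on $y$. Let $\cL=\Delta-\ip{\theta+\nabla U}\nabla$, and let $\cG$ be the generator of the lifted dynamics. For $g\in C_c^\infty(\R^{d+n})$, set $G(w,v)=\ip v{\nabla g(w)}$. From \eqref{def:rate},
\begin{equation}\label{eq:gen}
\cG G=\cL g+\big(v^\top\nabla^2g\,v-\Delta g\big)-\sum_i\zeta_i\ip{\nabla U_i}{\nabla g},\qquad\zeta_i=2\ip v{\mathsf n_i}_+^2-1 .
\end{equation}
For standard Gaussian $v$, each $\zeta_i$ has mean $0$ and second moment $5$, and the term in parentheses has mean $0$ and variance $2\|\nabla^2g\|_F^2$.

Both $G$ and $\cG G$ are bounded by a multiple of $1+\|v\|^2$. Since $\tau$ is exponential with mean $T$, Dynkin's formula gives
\[
\E\big[(\cG G-G/T)(w_\tau,v_\tau)\mid w_0,v_0\big]=-G(w_0,v_0)/T .
\]
The right-hand side is odd in $v_0$, hence orthogonal to $\varphi(x_0)$. On the other hand, stationarity gives $\E[\varphi(x_\tau)(\cG G-G/T)(w_\tau,v_\tau)]=\E_{\pi_y}[\varphi\,\cL g]$. Subtracting, we find
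\begin{equation}\label{eq:dual}
-\E_{\pi_y}[\varphi\,\cL g]=\E\big[Y\,(\cG G-G/T)(w_\tau,v_\tau)\big].
\end{equation}

\underline{Step 2:} The square of the last sum in \eqref{eq:gen} is at most $U\sum_i\zeta_i^2\ip{\nabla U_i}{\nabla g}^2/U_i$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:boch}(a) therefore bound \eqref{eq:dual} by
\[
\big(3\|\cL g\|_2+\|\nabla g\|_2/T\big)(\E Y^2)^{1/2}+\sqrt5\,\|\cL g\|_2\big(\E Y^2U(w_\tau)\big)^{1/2}.
\]
By Lemma~\ref{lem:boch}(b), we may let $-\cL g\to\varphi$ in $L^2(\pi_y)$. Then $\|\nabla g\|_2=\|\cL g\|_{-1,y}\to\|\varphi\|_{-1,y}$, because $\pi_y$ has a finite Poincar\'e constant. Hence
\[
\|\varphi\|_2^2\le\big(3\|\varphi\|_2+\|\varphi\|_{-1,y}/T\big)(\E Y^2)^{1/2}+\sqrt5\,\|\varphi\|_2\big(\E Y^2U(w_\tau)\big)^{1/2}.
\]
Now average over $y$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:flux} give $\|\varphi\|_2^2\le C\ell\,\E Y^2+C\,\E Y^2U(w_\tau)$. Finally, \eqref{eq:Uexp} implies $\E Y^2U(w_\tau)\le\ell\,\E Y^2+4e^{-\ell}\|\varphi\|_\infty^2$.
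\end{proof}

\textbf{Proof of Theorem~\ref{theo:outer}:} Write $P_y=(I+R_y)/2$, where $R_y$ is the kernel of Steps~2 and~3. As $R_y$ is a contraction on $L^2(\nu)$, Lemma~\ref{lem:step} gives
\[
\E_y\|P_y\varphi\|_2^2\le\tfrac12\|\varphi\|_2^2+\tfrac12\E_y\ip\varphi{R_y\varphi}
=\|\varphi\|_2^2-\tfrac14\E Y^2\le(1-c/\ell)\|\varphi\|_2^2+Ce^{-\ell}\|\varphi\|_\infty^2 .
\]
Each $P_y$ preserves the mean and does not increase the supremum norm, and the anchors are independent. Iterating $J$ times gives the bound $C\ell e^{-\ell}\|\varphi\|_\infty^2$, which implies \eqref{eq:decay}.

By reversibility, the relative density of $x^J$ given the anchors is $P_{y_J}\cdots P_{y_1}(\D\nu_0/\D\nu)$. Apply \eqref{eq:decay} to $\varphi=\D\nu_0/\D\nu-1$ and use convexity of $\chi^2$. The divergence is at most $M^2e^{-\ell/2}\le\varepsilon^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{theo:impl}}

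The cost of term $i$ is governed by how often its depth is small. This is a question about a marginal of dimension $k_i+1$.

\begin{lemma}\label{lem:depth}
For every anchor $y$ and $\delta\in(0,1)$, we have $\pi_y(\sigma_i<\delta)\le4a_i\delta+e^{-\ell}$. Consequently,
\[
\E_{\pi_y}\frac1{\max\{\sigma_i,\delta_0\}}\le C\ell a_i .
\]
\end{lemma}

\begin{proof}
The set $Q_i$ and the function $\sigma_i$ depend only on $(\Pi_ix,z_i)$. Let $\rho$ be the log-concave density of this pair. It is a multiple of $\rho_i(\Pi_ix)\exp(-s_i-e^{-ns_i})$, where $\rho_i$ is the density of $\Pi_iX$.

Lemma~\ref{lem:scale}(a), applied to $\log(\sup\rho_i/\rho_i)$, and (F2) give $\rho_i(0)\ge e^{-6k_i}\sup\rho_i$. The second factor is always at most one. At $w^\circ$ it is at least $e^{-3a_i-1}$, since $0\le s_i(w^\circ)\le3a_i$. Thus $\rho(w^\circ)\ge e^{-6k_i-3a_i-1}\sup\rho$.

The set $\{\sigma_i\ge\delta\}$ equals $\delta w^\circ+(1-\delta)Q_i$. A change of variables and log-concavity give
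\[
\pi_y(\sigma_i\ge\delta)\ge(1-\delta)^{k_i+1}\Big(\frac{\rho(w^\circ)}{\sup\rho}\Big)^{\delta}\pi_y(Q_i)\ge1-(7k_i+3a_i+2)\delta-e^{-\ell},
\]
where we used \eqref{eq:Uexp}. Since $a_i\ge12k_i$, the first claim follows. The expectation in the second claim equals $1+\int_{\delta_0}^1\pi_y(\sigma_i<\delta)\delta^{-2}\D\delta\le C\ell a_i$.
\end{proof}

We couple the exact and the implemented flights through independent unit Poisson processes on $\R_+^2$, one for each term. The exact process bounces at the points $(t,u)$ with $u\le\lambda_i$. The implementation proposes the points with $u\le\bar\lambda_i$, and bounces at those with $u\le\min\{\lambda_i,\bar\lambda_i\}$.

\begin{lemma}\label{lem:couple}
Suppose that the anchor and the starting point of an iteration are independent draws from $\nu$. There is an event of probability at least $1-e^{-\ell/3}$ on which Algorithm~\ref{alg:inner} does not abort and follows the exact flight. The expected number of calls to $f_i$ made on this event is at most $C\ell^3Tk_i$.
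\end{lemma}

\begin{proof}
All events below refer to the exact process, which is stationary given the anchor.

\underline{Step 1:} Let $\mathcal E$ be the event that
\[
\int_0^\tau\Big(\Big|\frac{\D}{\D t}\sigma_i(w_t)\Big|-6\ell\Big)_+\D t\le\frac{\delta_0}4\qquad\text{for every }i .
\]
At a fixed time, $v_t$ is Gaussian and independent of $w_t$, and $\|\nabla\sigma_i\|\le6$. Markov's inequality gives $\Pr(\mathcal E^c)\le CnTe^{-\ell^2/2}/\delta_0$.

At the start of a window we have $\delta\le\sigma_i\le2\delta$. On $\mathcal E$, the depth changes by at most $\delta/2$ during the window. Hence, throughout the window,
\begin{equation}\label{eq:window}
\delta/2\le\sigma_i(w_t)\le5\delta/2 .
\end{equation}
By \eqref{eq:grad}, it follows that $\lambda_i\le\bar\lambda_i$ whenever $\ip v{\mathsf n_i}\le\ell$.

\underline{Step 2:} By (A1), each of $a_i$, $|z_i|$ and $\|\nabla s_i\|$ is bounded by a fixed polynomial in $d$, $L$, $\|x\|$, $\|y\|$ and $|s_i|$. By (A2) and (F1), moments of any fixed order of such a polynomial are at most $\Lambda^C$. Since $U_i$ is independent of $(x,y)$ and $n\E U_i=1$, we have $\E\|\nabla U_i\|=\E\|\nabla s_i\|\le\Lambda^C$. The expected number of exact bounces with $\ip v{\mathsf n_i}>\ell$ is therefore at most $\Lambda^Ce^{-\ell^2/2}$.

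\underline{Step 3:} We bound the probability of aborting. If $\sigma_i(w)<2\delta_0$, then the point $w'=w^\circ+(w-w^\circ)/(1-2\delta_0)$ has $U_i(w')>\ell$. So either $U_i(w)>\ell/2$, or $n(s_i(w)-s_i(w'))>\log2$. The first event has probability at most $e^{-\ell/2}$. In the second, the left-hand side is at most $n\delta_0$ times a polynomial as in Step~2. Markov's inequality with fifth moments gives
\[
\Pr(\sigma_i<2\delta_0)\le e^{-\ell/2}+\Lambda^C\delta_0^5\le\Lambda^Ce^{-\ell/2}.
\]
On $\mathcal E$, if term $i$ aborts at a positive time, then $\sigma_i<2\delta_0$ during the preceding $\delta_0/(24\ell)$ units of time. Applying Markov's inequality to the time spent in $\{\sigma_i<2\delta_0\}$, we get
\[
\Pr(\mathcal E\cap\{\text{abort}\})\le n(1+24\ell T/\delta_0)\Lambda^Ce^{-\ell/2}\le\ell\Lambda^Ce^{-2\ell/5}.
\]
For large $C_0$, the failure probabilities in Steps~1--3 sum to at most $e^{-\ell/3}$. Outside these failures, the two flights agree.

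\underline{Step 4:} By \eqref{eq:window}, we have $1/\delta\le(5/2)/\max\{\sigma_i,\delta_0\}$ during each window. Hence all proposals lie under the predictable curve $30\ell^2/\max\{\sigma_i(w_t),\delta_0\}$. The number of windows is at most
\[
1+60\ell\int_0^\tau\frac{\D t}{\max\{\sigma_i(w_t),\delta_0\}},
\]
and opening a window takes at most $\ell$ calls. By stationarity and Lemma~\ref{lem:depth}, the expected number of calls is at most $C\ell^3T\,\E a_i$. Lemma~\ref{lem:scale}(b) completes the proof.
\end{proof}

\textbf{Proof of Theorem~\ref{theo:impl}:} In the exact chain, $(y_j,x^{j-1})$ has law at most $M^2\nu\otimes\nu$. By Lemma~\ref{lem:couple}, the good event holds in all $J$ iterations except with probability $JM^2e^{-\ell/3}\le e^{-\ell/4}\le\varepsilon/2$. Together with Theorem~\ref{theo:outer}, this proves (a).

When all good events hold, the expected number of calls to $f_i$ is at most $CJM^2\ell^3Tk_i$. In every case $\delta\ge\delta_0$, so the total number of calls to $f_i$ has $L^2$ norm at most $CJ\ell^2T/\delta_0$. By the Cauchy--Schwarz inequality, the failure event contributes at most $CJ\ell^2Te^{\ell/10-\ell/8}\le1$. This proves (b).

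For (c), store for each coordinate the time of its last update, with its position and velocity at that time. The acceleration is constant, so its current values can be recovered in $\cO(1)$ operations. An event of term $i$ reads and changes only $z_i$, the coordinates used by $A_i$, and their velocities. This takes $\cO(\nnz(A_i))$ operations. No other term is rescheduled, so a priority queue orders the events at cost $\cO(\log 2n)$ each. The remaining work in an iteration takes $\cO(\sum_i\nnz(A_i))$ operations, since every coordinate is used by some $A_i$. \hfill$\square$

\begin{remark}\label{rem:rankone}
If every $k_i=1$, we may use the fixed anchor $y=0$, so one warm point suffices. Indeed, for fixed $u$, the quantity $\ip{\nabla F_i(x)-b_i}u$ is monotone along the row space of $A_i$. Its absolute value is therefore at least its absolute value at $0$ on a halfspace $H$ with $\nu(H)\ge1/6$. Since $\E[\mathbf 1_H/h_i]\ge\nu(H)^2/\E h_i\ge1/72$, Theorem~\ref{theo:cov}(b) gives
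\[
\sum_i\ip{\nabla F_i(0)-b_i}u^2\le72\,u^\top\Sigma^{-1}u .
\]
This replaces the last line of the proof of Lemma~\ref{lem:flux}. Moreover $a_i=12$, and the other arguments are unchanged.
\end{remark}

\section{Constrained Sampling}\label{sec:constr}

Because $L$ enters Theorem~\ref{theo:impl} only through its logarithm, constraints can be imposed by very steep penalties. Consider
\[
\nu(x)\propto e^{-V(x)}\mathbf 1_K(x),\qquad V=\sum_{i=1}^nF_i,\qquad K=\{x:\ B_jx\in K_j\ \text{ for }1\le j\le n'\},
\]
where $K_j$ is closed and convex and $B_j$ has $k_j'$ orthonormal rows. The case $n=0$ is allowed. We assume:
\begin{itemize}
\item[(B1)] The $F_i$ satisfy (A1) and (A4), and each $K_j$ has a projection oracle.
\item[(B2)] $\|\bar x\|\le1/200$ and $2I\preceq\Sigma\preceq\kappa I$.
\item[(B3)] We can draw independent points from a distribution that is $M$-warm for $\nu$.
\end{itemize}

\begin{theorem}\label{theo:constr}
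Under (B1)--(B3), the conclusions of Theorem~\ref{theo:impl} hold for $\nu$, with $\ell=\cO(\log(2(n+n')d\kappa LM/\varepsilon))$. Constraint $j$ counts as a term of rank $k_j'$ with matrix $B_j$, and each call to it is one projection onto $K_j$.

In particular, the uniform distribution on a polytope $\{x:Bx\le b\}$ satisfying (B2) can be sampled from one $\cO(1)$-warm point in expected time $\tO(\sqrt\kappa\nnz(B))$.
\end{theorem}

\begin{proof}
Let $\nu_\beta\propto\exp(-V(x)-\beta\sum_j\dist(B_jx,K_j))$. One projection gives the value and a subgradient of a penalty term, and $\nu=\nu_\beta(\cdot\mid K)$.

As in Lemma~\ref{lem:scale}(a), every halfspace meeting $\mathrm B(0,1/6)$ has positive $\nu$-measure, so $K$ contains this ball. The gauge of each set $\{x:B_jx\in K_j\}$ is then $6$-Lipschitz. Hence the gauge $p$ of $K$ satisfies $\sum_j\dist(B_jx,K_j)\ge(p(x)-1)_+/6$.

By (A1), Jensen's inequality and (F2), we have $V(0)\le V(\bar x)+nL\le\inf_KV+d+nL$. For $x\in K$ and $r\ge0$, convexity now gives $V((1+r)x)\ge V(x)-r(d+nL)$. With $\Theta=2d+nL$, it follows that $\int_{(1+r)K}e^{-V}\le e^{r\Theta}\int_Ke^{-V}$. Thus, for $\beta>6\Theta$,
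\[
\frac1{\nu_\beta(K)}\le\int_0^\infty\frac\beta6e^{-\beta r/6}e^{r\Theta}\D r=\frac1{1-6\Theta/\beta}.
\]
Choose $\beta=6\Theta/\gamma$ with $\gamma=c\varepsilon/\kappa$. Then $\nu_\beta$ is within total variation $\gamma$ of $\nu$, and the initial distribution is $2M$-warm for $\nu_\beta$.

In coordinates that make $\nu_\beta$ isotropic, conditioning on $K$ changes the first two moments of any unit linear functional by at most $C\sqrt\gamma$, by (F1) and the Cauchy--Schwarz inequality. Therefore $I\preceq\Cov(\nu_\beta)\preceq2\kappa I$, and the mean of $\nu_\beta$ is within $C\sqrt{\gamma\kappa}\le1/200$ of $\bar x$. So $\nu_\beta$ satisfies (A1)--(A4), and we apply Theorem~\ref{theo:impl} with accuracy $\varepsilon/2$. For a polytope, normalize the rows of $B$ and use Remark~\ref{rem:rankone}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Giving every term its own epigraph reduces the cost of nonsmooth log-concave sampling. For terms of bounded rank, a warm-start sample takes $\tO(\sqrt\kappa)$ passes, and the steepness of the terms affects only the logarithms. Convexity alone bounds the nonlinear fluctuations of the terms, a random anchor removes their linear parts, and each term can then be monitored at a rate set by its own rank.

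Several questions remain open. We assume a warm start and an approximately known mean, and our bounds are polynomial in $M$. The minimization result of \cite{DJLPY} needs neither a warm start nor rounding, and we do not know whether sampling can match it in those respects. We have also not shown that the dependence on the ranks is optimal. For $n$ terms of full rank and constant $\kappa$ our bound is $\tO(nd)$, while the identity $\sum_id_i=d$ leaves room for $\tO(n+d)$.

\appendix

\section{Supporting Results and Proofs for Section~\ref{sec:cov}}\label{app:moment}

Lemmas~\ref{lem:map}--\ref{lem:dense} follow the method of \cite{OAI,LSX}. Notation in this appendix is local to it. Let $\mu=e^{-V}$ be a centered probability density on $\R^N$, with $V$ smooth and $\nabla^2V\succeq\epsilon I$ for some $\epsilon>0$. Expectations are taken under $\mu$.

\subsection{Moment coordinates}

\begin{lemma}\label{lem:map}
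There is a smooth convex $\psi$ with $0\prec\nabla^2\psi\preceq I/\epsilon$ such that $\nabla\psi$ is a diffeomorphism of $\R^N$ pushing the probability density $e^{-\psi}$ forward to $\mu$.
\end{lemma}

\begin{proof}
Let $\mu_R$ be $\mu$ conditioned on $\mathrm B(0,R)$ and recentered. By \cite[Theorem 1.1]{BB}, there is a smooth convex $\psi_R$ on $\R^N$ whose gradient pushes $e^{-\psi_R}$ to $\mu_R$. By the main theorem of \cite{K14}, $\beta=\sup\|\nabla^2\psi_R\|_{\mathrm{op}}$ is finite. Caffarelli's contraction theorem \cite{Caf}, for a source potential with Hessian at most $\beta$ and a target potential with Hessian at least $\epsilon$, gives $\beta\le\sqrt{\beta/\epsilon}$. So $\beta\le1/\epsilon$.

Translate so that $\psi_R$ is minimized at $0$, and put $\bar\psi_R=\psi_R-\psi_R(0)$. Its Legendre transform is nonnegative, and
\[
\int\bar\psi_R^*\,\D\mu_R\le\int\ip z{\nabla\psi_R(z)}e^{-\psi_R(z)}\D z=N .
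\]
By convexity, $\bar\psi_R^*$ is bounded on $\mathrm B(0,1)$ uniformly for large $R$. Thus $\|z\|-C'\le\bar\psi_R(z)\le\|z\|^2/(2\epsilon)$, with $C'$ independent of $R$.

A subsequence of $\psi_R$ therefore converges in $C^1_{\mathrm{loc}}$ to a convex $\psi$ whose gradient is $1/\epsilon$-Lipschitz and pushes $e^{-\psi}$ to $\mu$. A monotone transport map between positive, locally H\"older densities on $\R^N$ is a $C^1$ diffeomorphism and gains one derivative over the densities \cite{CF}. Bootstrapping shows that $\psi$ is smooth.
\end{proof}

Write $x=\nabla\psi(z)$ and $H(x)=\nabla^2\psi(z)$. Repeated coordinate indices are summed. Let $\partial_k=\partial/\partial x_k$, with adjoint $\partial_k^*=-\partial_k+\partial_kV$, and write $\nabla^*\xi=\partial_k^*\xi_k$. The operators $\mathcal D_i=H_{ik}\partial_k=\partial/\partial z_i$ commute, and $S_{ijk}=\mathcal D_kH_{ij}$ is symmetric in all indices. Integration by parts in $z$ gives the Stein identity \cite{Fa}
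\begin{equation}\label{eq:stein}
\partial_k^*H_{ik}=x_i .
\end{equation}
For smooth vector fields, one of which has compact support, commuting $\partial_k$ with $\partial_l^*$ gives
\begin{equation}\label{eq:comm}
\E[\nabla^*\xi\,\nabla^*\eta]=\E\big[\partial_l\xi_k\,\partial_k\eta_l+\xi^\top\nabla^2V\eta\big].
\end{equation}
Define $\mathcal A\phi=\nabla^*(H\nabla\phi)=\ip x{\nabla\phi}-\tr(H\nabla^2\phi)$.

\begin{lemma}\label{lem:tensor}
For $\phi\in C_c^\infty$, let $G=\nabla^2\phi$, $B=HGH$ and $\xi_i=\partial_k^*B_{ik}$. Then $\nabla^*\xi=\mathcal A(\mathcal A-1)\phi$, and
\[
\E\big[\xi^\top\nabla^2V\xi\big]+\mathcal R\le\E(\nabla^*\xi)^2,\qquad\text{where }\ \mathcal R=\E\tr(\nabla^2V\,BH^{-1}B).
\]
\end{lemma}

\begin{proof}
\underline{Step 1:} Write $T_{abc}=\partial_{abc}\phi$. By \eqref{eq:stein},
\[
\xi_i=(HGx)_i-H_{ia}H_{bc}T_{abc}-S_{iab}G_{ab}=\mathcal D_i(\mathcal A\phi-\phi).
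\]
This proves the first claim. It also shows that, for the matrix $\nabla\xi=(\partial_k\xi_i)_{ik}$, the product $(\nabla\xi)H$ is symmetric. Hence $\nabla\xi-HG$ is a symmetric matrix times $H^{-1}$, and has real eigenvalues. Consequently,
\begin{equation}\label{eq:sq}
\tr\big((\nabla\xi)^2\big)\ge2\tr(\nabla\xi\,HG)-\tr(GHGH).
\end{equation}

\underline{Step 2:} Put $P=GH$ and $Q=GHGH$. Integrate by parts and apply \eqref{eq:comm} to the rows of these matrices:
\begin{align*}
\E\tr(\nabla\xi\,HG)&=\E[\partial_k^*B_{ik}\,\partial_l^*P_{il}]=\mathcal R+\E[\partial_lB_{ik}\,\partial_kP_{il}],\\
\E\tr Q&=\E[x_i\,\partial_l^*Q_{il}]=\E[\partial_k^*H_{ik}\,\partial_l^*Q_{il}]=\mathcal R+\E[\partial_lH_{ik}\,\partial_kQ_{il}].
\end{align*}
In view of \eqref{eq:sq} and \eqref{eq:comm} with $\eta=\xi$, it remains to show that
\[
\mathcal I:=2\,\partial_lB_{ik}\,\partial_kP_{il}-\partial_lH_{ik}\,\partial_kQ_{il}\ge0 .
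\]

\underline{Step 3:} The expression $\mathcal I$ is invariant under linear changes of $x$, with the dual change of $z$. At a given point we may thus assume that $H=I$ and $G=\diag(\lambda_1,\dots,\lambda_N)$. Abbreviate $S=S_{ikl}$ and $T=T_{ikl}$. With no summation,
\begin{align*}
\partial_lB_{ik}&=T+(\lambda_i+\lambda_k)S,&\partial_kP_{il}&=T+\lambda_iS,\\
\partial_lH_{ik}&=S,&\partial_kQ_{il}&=(\lambda_i+\lambda_l)(T+\lambda_iS).
\end{align*}
Exchange $k$ and $l$ in the second term of $\mathcal I$, and then symmetrize in $i$ and $k$. This gives
\[
\mathcal I=\sum_{i,k,l}\big[2T^2+(3\lambda_i+\lambda_k)TS+\lambda_i(\lambda_i+\lambda_k)S^2\big]
=2\sum_{i,k,l}\Big(T+\frac{\lambda_i+\lambda_k}2S\Big)^2\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dense}
The closure of $\{\mathcal A(\mathcal A-1)\phi:\phi\in C_c^\infty\}$ in $L^2(\mu)$ is the orthogonal complement of the affine functions.
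\end{lemma}

\begin{proof}
For smooth $g$, Lemma~\ref{lem:tensor} and two integrations by parts give
\begin{equation}\label{eq:pair}
\E[g\,\mathcal A(\mathcal A-1)\phi]=\E\ip{\nabla g}\xi=\E\tr(\nabla^2g\,B).
\end{equation}
So affine functions are orthogonal to the set in question.

Conversely, let $g\in L^2(\mu)$ be orthogonal to it. The operator $\mathcal A$ is the nonnegative weighted Laplacian of the metric $H^{-1}$, which is complete because $H^{-1}\succeq\epsilon I$. By \cite{Ch}, all powers of $\mathcal A$ are essentially self-adjoint on $C_c^\infty$. Hence $g$ is orthogonal to the range of the self-adjoint operator $\mathcal A(\mathcal A-1)$, so $g\in\ker\mathcal A\oplus\ker(\mathcal A-1)$.

Choose $\phi_j\in C_c^\infty$ with $\phi_j\to g$ and $\mathcal A\phi_j\to\mathcal Ag$. By \eqref{eq:pair},
\[
\E\|H^{1/2}\nabla^2\phi_j\,H^{1/2}\|_F^2=\E[\mathcal A\phi_j\,(\mathcal A-1)\phi_j]\to\E[\mathcal Ag\,(\mathcal A-1)g]=0 .
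\]
Thus $\nabla^2g=0$ in the sense of distributions, and $g$ is affine.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}

For a function $g$, let $\bar g$ be $g$ minus its $L^2$ projection onto the affine functions. We first show that, for all real $c_j$,
\begin{equation}\label{eq:master}
\E\bar g^2\le\sum_jc_j^2\,\frac{p_jq_j}{p_j+q_j},\qquad g=\sum_jc_j\rho_j .
\end{equation}
The potential $V(w)=\ip\vartheta w+\sum_j\rho_j(w)$ is coercive, and $\rho_j\le V+\|\vartheta\|\|w\|$, so each $\rho_j$ has moments of all orders. By dominated convergence, it suffices to prove \eqref{eq:master} after adding $\epsilon\|w\|^2/2$ to $V$. After a translation the measure is centered, and the preceding lemmas apply with $\nabla^2V\succeq\sum_j\rho_j\gamma_j\gamma_j^\top$.

Since $H$ is bounded, \eqref{eq:stein} and a cutoff give $q_j=\E[\rho_j\gamma_j^\top H\gamma_j]$. Let $\Psi=\mathcal A(\mathcal A-1)\phi$ with $\phi\in C_c^\infty$. For each $j$, \eqref{eq:pair} gives
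\[
\E[\rho_j\Psi]=\E[\rho_j\ip{\gamma_j}\xi]=\E[\rho_j\gamma_j^\top B\gamma_j].
\]
Applying the Cauchy--Schwarz inequality to the two expressions, we get
\[
(\E[\rho_j\Psi])^2\le p_j\,\E[\rho_j\ip{\gamma_j}\xi^2],\qquad
(\E[\rho_j\Psi])^2\le q_j\,\E[\rho_j\gamma_j^\top BH^{-1}B\gamma_j].
\]
By Lemma~\ref{lem:tensor}, $\sum_j(1/p_j+1/q_j)(\E[\rho_j\Psi])^2\le\E\Psi^2$. Hence $(\E[g\Psi])^2$ is at most $\E\Psi^2$ times the right-hand side of \eqref{eq:master}. Letting $\Psi\to\bar g$, as Lemma~\ref{lem:dense} allows, proves \eqref{eq:master}.

Now return to the original potential. Fix $u\in\R^N$ and take $c_j=\ip{\gamma_j}u$, so that $g=\partial_uV-\ip\vartheta u$. Integration by parts gives $\Var(g)=\E\partial_u^2V=\sum_jc_j^2p_j$ and $\Cov(W,g(W))=u$. Therefore
\[
\E\bar g^2=\sum_jc_j^2p_j-u^\top\Cov(W)^{-1}u .
\]
Substituting this into \eqref{eq:master} proves the lemma. \hfill$\square$

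\section{Supporting Results and Proofs for Section~\ref{sec:comp}}\label{app:dyn}

The following two facts are standard for smooth potentials. We check them for finite convex $F_i$.

\begin{lemma}\label{lem:stat}
The lifted dynamics does not explode. If $(w_0,v_0)\sim\pi_y\otimes\mathcal N(0,I)$, then $((w_0,v_0),(w_t,v_t))$ has the same law as $((w_t,-v_t),(w_0,-v_0))$. In particular, the process is stationary and $P_y$ is reversible for $\nu$.
\end{lemma}

\begin{proof}
We have $\|v_t\|\le\|v_0\|+t\|\theta\|$. On a bounded time interval the state therefore stays in a compact set, where the rates are bounded. This rules out explosion.

The flow and the reflections preserve both Lebesgue measure and $\mathcal H=\ip\theta w+\|v\|^2/2$. Describe a path on $[0,t]$ by its initial state, its bounce times $t_l$ and their labels $i_l$. Its density is proportional to
\[
e^{-\mathcal H-U(w_0)}\prod_l\lambda_{i_l}(w_{t_l},v_{t_l-})\,\exp\Big(-\int_0^t\sum_i\lambda_i(w_r,v_r)\,\D r\Big).
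\]
Reversing time and the sign of the velocity preserves the reference measure on these data. It also preserves each factor $\lambda_{i_l}$, because a reflection changes the sign of $\ip v{\nabla U_{i_l}}$. Finally, the chain rule gives
\[
\int_0^t\sum_i\big[\lambda_i(w_r,v_r)-\lambda_i(w_r,-v_r)\big]\D r=U(w_t)-U(w_0).
\]
Hence a path and its reversal have the same density.
\end{proof}

\begin{lemma}\label{lem:boch}
Let $\Phi(w)=\ip\theta w+U(w)$ and $\cL=\Delta-\ip{\nabla\Phi}\nabla$. The following hold under $\pi_y$.
\begin{itemize}
\item[(a)] For $g\in C_c^\infty$, we have $\E\|\nabla^2g\|_F^2+\sum_i\E\big[\ip{\nabla U_i}{\nabla g}^2/U_i\big]\le\E(\cL g)^2$.
\item[(b)] The set $\{\cL g:g\in C_c^\infty\}$ is dense among the mean-zero functions in $L^2(\pi_y)$.
\end{itemize}
\end{lemma}

\begin{proof}
If the $F_i$ are smooth, then $\log U_i$ is convex and so $\nabla^2U_i\succeq\nabla U_i\nabla U_i^\top/U_i$. Part (a) then follows from \eqref{eq:comm} with $V=\Phi$ and $\xi=\eta=\nabla g$. In general, mollify the functions $D_i(\cdot,y)$. Their gradients converge boundedly and almost everywhere on the support of $g$, so the inequality passes to the limit.

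For (b) we argue as in \cite{CFM}. Let $\varphi\in L^2(\pi_y)$ be orthogonal to every $\cL g$. Then $u=\varphi e^{-\Phi}$ satisfies $\Delta u=-\nabla\cdot(u\nabla\Phi)$ in the sense of distributions. As $\nabla\Phi$ is locally bounded, elliptic regularity shows that $u$, and hence $\varphi$, lies in $H^1_{\mathrm{loc}}$. Testing the equation with $\chi^2\varphi$ for $\chi\in C_c^\infty$ gives
\[
\E\|\nabla(\chi\varphi)\|^2=\E[\varphi^2\|\nabla\chi\|^2].
\]
Take cutoffs $\chi$ equal to one on growing balls, with $\|\nabla\chi\|_\infty\to0$. It follows that $\varphi$ is constant.
\end{proof}

\end{document}
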